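# Locally Private Estimation Needs Multiple Samples from Only a Few Users

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Jia and Yang (2024) found that, in locally private sparse regression, $n$ users with $m$ samples each can do far better than $nm$ users with one sample each. We determine where such gains come from, for every bounded loss and every flat model. Flat models include all classification problems with a known design.

Suppose that likelihood ratios are bounded and that $n$ users with $m$ samples solve a task over a finite parameter set $\Theta$. We prove that the task is also solved by $\tilde O(m\log|\Theta|/\varepsilon^2)$ users with $\tilde O(m)$ samples, together with $O(nm^2\log|\Theta|)$ users with one sample. The number of multi-sample users thus depends only logarithmically on $n$, and the factor $m^2$ is optimal. For general flat models the same holds with larger powers of $m$. Earlier general simulations were exponential in $m$. As an application, we obtain the minimax rate, up to logarithms, for regression over a large union of linear models, without a beta-min condition.

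## 1 Introduction

Under user-level local differential privacy (ULDP), each of $n$ users holds $m$ samples and protects all of them with one budget $\varepsilon$. For distribution estimation and dense mean estimation, these users are worth about $nm$ single-sample users (Acharya et al., 2023; Kent et al., 2024).

Ma et al. (2024) asked whether multiple samples bring anything beyond this larger effective sample size, and showed that they do in sparse regression. Under a beta-min condition, each user can find relevant variables alone. A private vote collects these findings and leaves a low-dimensional problem.

That example does not say what else is possible. A user may report an arbitrary function of $m$ samples, and a large population can accumulate effects that no individual could notice. The best general comparison with single-sample users loses a factor exponential in $m$ (Feldman and Ghazi, 2017), which says nothing once $m$ exceeds the logarithm of the dimension. This leads to our question: *what produces the large gains from multiple samples, and how many users must hold multiple samples to obtain them?*

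We show that there is only one source. Call a prior *visible* if one user, without privacy, can tell that its samples share a parameter drawn from that prior. On an invisible prior, $m$ samples are worth only polynomially many single-sample users (Theorem 2.3). On a visible prior, one private bit about the user's local estimate is already informative (Proposition 3.1). Combining the two facts converts any protocol into one in which the number of multi-sample users barely depends on $n$ (Theorem 3.3).

| Model | Single-sample users | Multi-sample users | Their sample size |
|---|---|---|---|
| $\gamma$-flat (Feldman and Ghazi) | $\gamma^{m-1}\,\mathrm{poly}(n,m)$ | none | – |
| $\gamma$-flat (**ours**) | $O(\gamma^2nm^4H)$ | $\tilde O(\gamma^3m^4H)$ | $\tilde O(\gamma^2m^3)$ |
| bounded ratios (**ours**) | $O(nm^2H)$ | $O(mH\log nm)$ | $O(m\log nm)$ |

*Table 1. Resources that replace $n$ users with $m$ samples, for $\varepsilon=1$ and $H=\log|\Theta|$. The notation $\tilde O$ hides a factor $\log(\gamma nm)$.*

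Our contributions are the following.

- We prove the conversion in Table 1 for every bounded loss, starting from any fully interactive protocol. The factor $m^2$ cannot be improved, and flatness cannot be dropped.
- We characterize the number of users that a task needs. Up to factors polynomial in $m$ and $H$, and a slack in the sample size, it is the item-level difficulty of the hardest invisible prior.
- For regression over $K$ linear models of dimension $p$, under any known design, we obtain the rate
$$\frac{p^2}{nm\varepsilon^2}+\frac{\sqrt{p\log K}+\log K}{m}$$
up to logarithms, with a matching lower bound when $n\varepsilon^2\lesssim\sqrt K$. The population can therefore estimate at the rate at which one user can only test.

Section 2 gives the setting, related work and the lower bound. Section 3 gives the algorithm and its consequences. Proofs are in the appendix.

## 2 ULDP in Flat Models

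### 2.1 Preliminaries

We write $Pg=\int g\,dP$, and $P^t$ for the $t$-fold product of $P$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. Throughout, $0<\varepsilon\le1$.

A model is a family $(P_\theta)_{\theta\in\Theta}$ of distributions on a space $\mathcal Z$, with $2\le|\Theta|<\infty$ and $H=\log|\Theta|$. Appendix C shows how to treat a continuous family with a net. A task is a loss $\ell(\theta,a)\in[0,1]$, where $a$ ranges over a set of actions. The *risk* of a protocol is its largest expected loss over $\theta$. User $i$ holds a block $z_i$ of $m_i$ independent samples from $P_\theta$.

**Definition 2.1 (ULDP).** A protocol is $\varepsilon$-ULDP if, given the data, its transcript $u$ has a density $\prod_i k_i(u,z_i)$ with respect to a fixed measure, where $k_i(u,z)\le e^\varepsilon k_i(u,z')$ for all $i,u,z,z'$. The transcript includes the public randomness and the output.

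This covers the sequential protocols of Ma et al. It also covers fully interactive protocols, in which users speak repeatedly within one total budget.

**Definition 2.2 (Flat and bounded models).** A model is *$\gamma$-flat* if $P_\theta\le\gamma P_0$ for some distribution $P_0$ and all $\theta$. It is *$B$-bounded* if $P_\theta\le BP_{\theta'}$ for all $\theta,\theta'$.

Flatness is the notion of Feldman and Ghazi (2017). Here are three examples, all with a known design distribution.

- Every model with labels $y=\pm1$ is 2-flat.
- Such a model is 3-bounded if $|\mathbb E[y\mid x]|\le1/2$. The hard instances of Ma et al. have this form.
- Regression with $N(0,\sigma^2)$ noise is $(2+T/\sigma)$-flat after responses are clipped to $[-T,T]$. For sparse linear regression with a sub-Gaussian design and $s$ bounded coefficients, a level $T\asymp\sqrt{(s+\sigma^2)\log nm}$ leaves all $nm$ samples unchanged with high probability.

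Our standing assumption is:

**(F)** $B\ge2$ is an integer, and the model is either $B$-bounded, or $\gamma$-flat with $1+\gamma m\le B$.

For a prior $\mu$ on $\Theta$, let $Q=\mathbb E_\mu P_\theta$ and $\bar P_t=\mathbb E_\mu P_\theta^t$. Define
$$\mathrm r(\mu)=\inf_a\mathbb E_\mu\ell(\theta,a),\qquad v_t(\mu)=\sup_{|\varphi|\le1}\mathrm{Var}_\mu(P_\theta^t\varphi),\qquad \Delta_t(\mu)=\mathrm{TV}(\bar P_t,Q^t).$$
Here $\mathrm r(\mu)$ is the loss without data, and $v_t(\mu)$ measures what one private report on $t$ samples can reveal. The quantity $\Delta_t(\mu)$ measures visibility, and involves neither privacy nor other users.

### 2.2 Related Work

ULDP is polynomially equivalent to learning from $m$-wise statistical queries (Kasiviswanathan et al., 2011; Feldman and Ghazi, 2017). Blum et al. (2003) simulated such queries by ordinary ones, at cost $2^m$, for weak learning under a fixed distribution. Feldman and Ghazi extended this to all $\gamma$-flat models at cost $\gamma^{m-1}$, and showed that no such simulation exists in general. Theirs is the closest result to ours. The exponential cost is unavoidable when every user has one sample. We show that a few multi-sample users remove it.

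Ghazi et al. (2021) showed that few users suffice once each has enough samples to learn alone. Kent et al. (2024) proved that sparse mean estimation becomes feasible when $m\gtrsim s\log d$, up to logarithms. Zhang et al. (2026) carried the selection and estimation scheme to the shuffle model, again under a beta-min condition. Without privacy, variable selection can need far fewer samples than estimation (Comminges and Dalalyan, 2012). The second term of our regression rate agrees with the sample complexity of junta testing found by Beretta et al. (2025).

Several tools are borrowed.

- Lemma A.3 is a strong converse derived from reverse hypercontractivity (Mossel et al., 2013), in the manner of Liu et al. (2020). We prove it for completeness and do not count it as a contribution.
- Splitting a likelihood ratio by its degree in the samples follows Brennan et al. (2021).
- Turning a distinguisher into a predictor goes back to Yao (1982); see also Vadhan (2017) and Kothari and Livni (2018). The sign sketch is from Charikar (2002).
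- Building a protocol from queries that each reduce entropy, at the cost of a factor $H$, is close to Feldman (2017) and Chen and Rakhlin (2025).

### 2.3 Minimax Lower Bound

**Theorem 2.3 (Invisible priors stay hard).** Assume (F). Let $0<\tau\le1/8$, let $J\ge2$ be an integer, and put $M=(B+1)^2Jm$. If $\Delta_M(\mu)\le\tau$, there is a prior $\nu$ with $\mathrm{TV}(\nu,\mu)\le4\tau$ such that
$$\sup_{|\varphi|\le1}\mathbb E_\nu\,(P_\theta^m\varphi-Q^m\varphi)^2\le55\,B^2\tau^{-3}\,m^2\,v_1(\mu)^{1-1/J}.\tag{1}$$
Consequently, any $\varepsilon$-ULDP protocol with $n$ users, $m$ samples per user and risk below $\mathrm r(\mu)-5\tau$ satisfies
$$n\varepsilon^2\ge\frac{\tau^5}{250\,B^2m^2}\;v_1(\mu)^{-(1-1/J)}.\tag{2}$$

For constant $B,\tau$ and $J\asymp\log(e/v_1(\mu))$, the right side of (1) is $O(m^2v_1(\mu))$. So $m$ samples are worth at most $O(m^2)$ single-sample users, unless one user with logarithmically more samples can see the prior.

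For an example, let $x$ be uniform on $\{\pm1\}^d$ and $y=\pm1$. Take any prior on regression functions $f$ that is invariant under permutations and sign changes of the features. Suppose that each $f$ has mean zero, is bounded by $1/2$, and depends on fewer than $d$ features. The Fourier coefficients of $f$ are then uncorrelated with variance at most $1/d$, so $v_1\le1/d$. If one user with $32m$ samples cannot tell the labels from noise, (2) requires $\Omega(\sqrt d/m^2)$ users, whatever the form of $f$.

## 3 An Algorithm

The curator maintains a public posterior and asks one fresh user at a time for one bit. If the posterior is visible, a multi-sample user can provide an informative bit. If it is invisible and the task is solvable, Theorem 2.3 shows that a single-sample user can provide one.

### 3.1 Local Estimation

Let $h_\theta=dP_\theta/dQ-1\in L^2(Q)$. A user with $t$ samples computes the local estimate
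$$\hat h=\mathbb E_\mu[h_\theta\mid Z_1,\dots,Z_t].$$
The user then evaluates $\operatorname{sign}\langle G,\hat h\rangle$ for a public direction $G$. Queries of this form give the next bound.

**Proposition 3.1 (Visible priors are easy).** Under (F), for every prior $\mu$ and every $t$,
$$v_t(\mu)\ge\frac{\Delta_t(\mu)^4}{26\,Bt}.$$

The bound does not depend on $v_1(\mu)$, which may be exponentially small.

### 3.2 Aggregation

**Algorithm 1.** The inputs are a prior $\mu$, a target $r$, a slack $\tau$, a sample size $M$, and thresholds $w_1,w_2>0$. Repeat the following steps.

1. If $\mathrm r(\mu)\le r$, output an action of posterior loss at most $r+\tau$ and stop.
2. If $v_1(\mu)\ge w_1$, put $(t,w)=(1,w_1)$. Otherwise put $(t,w)=(M,w_2)$.
3. Choose $\varphi$ with $|\varphi|\le1$ and $\mathrm{Var}_\mu(P_\theta^t\varphi)\ge w/2$.
4. A fresh user with $t$ samples $z$ reports a sign with mean $\tanh(\varepsilon/2)\,\varphi(z)$.
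5. Replace $\mu$ by the posterior given this sign.

**Proposition 3.2.** Suppose that every prior satisfies $\mathrm r(\mu)\le r$, or $v_1(\mu)\ge w_1$, or $v_M(\mu)\ge w_2$. Then a sequential $\varepsilon$-ULDP protocol, with one bit per user, has risk at most $r+4\tau$. It uses at most $36H/(\tau\varepsilon^2w_1)$ users with one sample and $36H/(\tau\varepsilon^2w_2)$ users with $M$ samples. If the middle alternative is never needed, no single-sample users are used.

We can now state the main result.

**Theorem 3.3 (Few users need multiple samples).** Assume (F). Suppose that an $\varepsilon$-ULDP protocol with $n\ge\varepsilon^{-2}$ users and $m$ samples per user has risk at most $r$. Let $0<\delta<1$, let $J\ge2$ be an integer, and put $M=(B+1)^2Jm$. Then a sequential $\varepsilon$-ULDP protocol, with one bit per user, has risk at most $r+\delta$ and uses
$$n_1\le\frac{C_\delta H}{\varepsilon^2}\,\big(B^2nm^2\varepsilon^2\big)^{J/(J-1)}\quad\text{users with one sample,}$$
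$$n_2\le\frac{C_\delta H}{\varepsilon^2}\,BM\quad\text{users with }M\text{ samples.}$$
The constant $C_\delta$ depends only on $\delta$.

With $J=2$, neither $n_2$ nor $M$ depends on $n$. With $J=2+\lceil\log(B^2nm^2\varepsilon^2)\rceil$, we get $n_1=O(B^2nm^2H)$, which gives Table 1. For data collection, this means that a small panel of data-rich users, supplemented by enough users with one record, can do whatever a large panel can.

The same ingredients characterize $n^*(m,r)$, the least number of users with $m$ samples who attain risk $r$. Fix $0<\tau\le1/8$ and define, with $\sup\emptyset=0$,
$$N_r(t)=\sup\{1/v_1(\mu):\ \mathrm r(\mu)>r,\ \Delta_t(\mu)\le\tau\}.$$

**Corollary 3.4 (Number of users).** Under (F), with $J$ and $M$ as above,
$$\frac{c_\tau\,N_{r+5\tau}(M)^{1-1/J}}{B^2m^2}\ \le\ \varepsilon^2n^*(m,r)\ \le\ C_\tau H\,\big(N_{r-4\tau}(m)+Bm\big).$$

The quantity $N_r(t)$ refers only to single-sample queries and to a non-private test by one user. Multiple samples remove the visible priors from the item-level lower bound, and help only polynomially on the others.

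**Proposition 3.5 (Sharpness).** Consider conversions as in Theorem 3.3 in which $n_2$ and $M$ are at most polynomial in $m$, $H$ and $\log n$.

1. For some 2-bounded models, $n_1\gtrsim nm^2$ is necessary.
2. For some 3-bounded models, if $M\le Jm$ with $J$ fixed, then $n_1\ge n^{1+c/J}$ is necessary, where $c>0$ is absolute.
3. Without flatness, no bound on $n_1$ that is polynomial in $n$, $m$ and $H$ holds, even for $m=2$.

### 3.3 Extension to Sparse Regression

Let $x$ have a known distribution, let $|y|\le1$, and put $f(x)=\mathbb E[y\mid x]$. Suppose that $f$ lies in one of $K\ge2$ known linear spaces $V_1,\dots,V_K$, each of dimension at most $p$. Error is measured in the $L^2$ norm of the design. Put $\Lambda=\log(enm)$.

**Theorem 3.6 (Regression over a union of linear models).**

1. For every design and all such spaces, if $n\varepsilon^2\ge C(p+\log K)\Lambda^3$ for an absolute constant $C$, some sequential $\varepsilon$-ULDP protocol satisfies
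$$\mathbb E\|\hat f-f\|^2\lesssim\frac{p^2\Lambda^3}{nm\varepsilon^2}+\frac{\sqrt{p\log K}+\log K}{m}.$$
2. For all $p$ and $K$, there are a design and spaces such that, if $n\varepsilon^2\le\sqrt K/144$, every $\varepsilon$-ULDP protocol satisfies
$$\sup_f\mathbb E\|\hat f-f\|^2\gtrsim\min\Big\{1,\ \frac{p^2}{nm\varepsilon^2}+\frac{\sqrt{p\log K}+\log K}{m}\Big\}.$$

The first term is the cost when the correct space is known. The second is the cost of not knowing it. One user alone has worst-case error of order $(p+\log K)/m$, which is much larger than the second term when $p\gg\log K$. No condition on signal strength or restricted eigenvalues is needed.

For $s$-sparse linear regression, $p=s$ and $\log K\le s\log d$, so the second term is $s\log d/m$. For an arbitrary function of $k$ out of $d$ binary features, the bound is
$$\frac{4^k\Lambda^3}{nm\varepsilon^2}+\frac{\sqrt{2^kk\log d}+k\log d}{m}.$$
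Here each user needs only about the square root of the number of unknown function values, and the number of users is polylogarithmic in $d$. Part 2, with $p=2^{k-1}$ and $K=d-k+1$, shows that in its range of $n$ this is optimal up to factors of $k$ and $\Lambda^3$.

## 4 Discussion

In flat models, every superpolynomial gain from multiple samples is due to structure that individual users can detect. The division of work in Ma et al. therefore has a general counterpart: a few data-rich users report what they can see, and single-sample users do the rest. In general the two groups may have to alternate.

The results are information-theoretic. Algorithm 1 needs the model, computes posteriors, and takes one round per user. Its initial prior comes from a minimax argument, and the regression results need a known design. We do not know whether the conversion can be made efficient, or whether the factor $M$ in $n_2$ can be removed.

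## Appendix A. Minimax Lower Bound

### A.1 Tools

The first lemma adapts the bounds of Duchi et al. (2018) and Duchi and Rogers (2019).

**Lemma A.1.** Let $\nu$ be a prior and $Q$ any distribution. Put
$$D_t=\sup_{|\varphi|\le1}\mathbb E_\nu(P_\theta^t\varphi-Q^t\varphi)^2.$$
Every $\varepsilon$-ULDP protocol has Bayes risk under $\nu$ at least $\mathrm r(\nu)-\big(\tfrac92\varepsilon^2\sum_iD_{m_i}\big)^{1/2}$.

*Proof.* Let $T_\theta$ and $T_Q$ be the laws of the transcript under $P_\theta$ and $Q$. Put
$$\bar k_i(u,z)=\frac{k_i(u,z)}{Q^{m_i}k_i(u,\cdot)}\in[e^{-\varepsilon},e^\varepsilon],\qquad a_i(u)=P_\theta^{m_i}\bar k_i(u,\cdot).$$
Then $dT_\theta/dT_Q=\prod_ia_i$. Also $T_Qa_i=1$, because $a_iT_Q$ is the law of the transcript when only user $i$ samples from $P_\theta$. Since $a-1-\log a\le(a-1)^2/a$,
$$\mathrm{KL}(T_Q\|T_\theta)=\sum_iT_Q(a_i-1-\log a_i)\le e^\varepsilon\sum_iT_Q(a_i-1)^2.$$
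For fixed $u$ we have $|\bar k_i-1|\le e^\varepsilon-1$, so $\mathbb E_\nu(a_i(u)-1)^2\le(e^\varepsilon-1)^2D_{m_i}$. Moreover, $e^\varepsilon(e^\varepsilon-1)^2\le9\varepsilon^2$.

Under $T_Q$ the output is independent of $\theta$, so its expected loss is at least $\mathrm r(\nu)$. The inequalities of Pinsker and Jensen finish the proof. ∎

**Lemma A.2 (Reverse hypercontractivity).** Let $(Z_i,Z_i')$, $i\le M$, be independent pairs. Suppose that the joint law of each pair is at least half the product of its marginals. Then for all $f,g\ge0$,
$$\mathbb E[f(Z)^2g(Z')^2]\ge\big(\mathbb Ef(Z)\,\mathbb Eg(Z')\big)^2.$$

*Proof.* By monotone convergence, we may take $f$ and $g$ bounded. For $M=1$, the joint law is the average of the product law and another coupling $\pi$. Normalize $\mathbb Ef^2=\mathbb Eg^2=1$, and put $a=\mathbb Ef$, $b=\mathbb Eg$ and $c=\mathbb E_\pi fg$. By Cauchy–Schwarz,
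$$c\ge ab-\sqrt{(1-a^2)(1-b^2)}\ge2ab-1.$$
Therefore
$$(ab)^2\le\frac{(1+c)^2}4\le\frac{1+c^2}2\le\mathbb Ef^2g^2.$$
For general $M$, apply this to the last pair conditionally on the others, and use induction. ∎

**Lemma A.3.** Let $Q^tg^2\le1$, $R\ge1$ and $M\ge(B+1)^2t$. There is an event $\mathcal E\subset\mathcal Z^M$ with $Q^M(\mathcal E)\le1/R$, such that $P^M(\mathcal E)\ge1-1/R$ for every distribution $P\le BQ$ with $P^tg\ge R$.

*Proof.* Put $\eta=1/(B+1)$, $h_P=dP/dQ-1$ and $\tilde P=\eta P+(1-\eta)Q$. Let $L_P=dP^t/dQ^t$ and $\tilde L_P=d\tilde P^M/dQ^M$. Since $t-i\le\eta^2(M-i)$ for $i\ge0$, every finite linear combination satisfies
$$\Big\|\sum c_PL_P\Big\|^2=\sum_j\binom tj\Big\|\sum c_Ph_P^{\otimes j}\Big\|^2\le\sum_j\binom Mj\eta^{2j}\Big\|\sum c_Ph_P^{\otimes j}\Big\|^2=\Big\|\sum c_P\tilde L_P\Big\|^2.$$
Thus $\sum c_P\tilde L_P\mapsto\sum c_PP^tg$ is a linear functional of norm at most one. Let $\tilde g$ be the absolute value of its Riesz representative. Then $Q^M\tilde g^2\le1$ and $\tilde P^M\tilde g\ge P^tg$ for all $P\le BQ$.

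Obtain $Z'$ from $Z\in\mathcal Z^M$ by keeping each sample with probability $\eta$ and otherwise redrawing it from $Q$. Put
$$W(z)=\mathbb E[\tilde g(Z')^2\mid Z=z],\qquad\mathcal E=\{W>R\}.$$
Since $Q^MW\le1$, we have $Q^M(\mathcal E)\le1/R$.

Now let $Z\sim P^M$. The law of $(Z_i,Z_i')$ is at least $(1-\eta)P\otimes Q$. Also $P\le BQ$ gives $\tilde P\le2(1-\eta)Q$. So Lemma A.2 applies, and if $P^tg\ge R$ then
$$R\,P^M(\mathcal E^c)\ge\mathbb E[\mathbf 1_{\mathcal E^c}(Z)\,\tilde g(Z')^2]\ge P^M(\mathcal E^c)^2R^2.\qquad∎$$

We also use two Hilbert space facts. Given a prior $\mu$, restrict $\Theta$ to its support. Write $\kappa=\kappa(\theta,\theta')=\langle h_\theta,h_{\theta'}\rangle\ge-1$, $L^t_\theta=dP_\theta^t/dQ^t$ and $L_\nu^t=\mathbb E_\nu L_\theta^t$. Then $\langle L^t_\theta,L^t_{\theta'}\rangle=(1+\kappa)^t$.

First, let $\nu$ minimize $\|L_\nu^t\|$ over a compact convex set $\mathcal C$ of priors, and put $g=L_\nu^t/\|L_\nu^t\|$. First-order optimality gives
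$$\mathbb E_{\nu'}P_\theta^tg\ge\|L_\nu^t\|\quad\text{for all }\nu'\in\mathcal C.\tag{3}$$
Second, for any vectors $e_\theta$ and any $\varphi$ of norm at most one, the Schur test gives
$$\mathbb E_\nu\langle\varphi,e_\theta\rangle^2\le\max_{\theta\in\operatorname{supp}\nu}\mathbb E_{\theta'\sim\nu}|\langle e_\theta,e_{\theta'}\rangle|.\tag{4}$$

### A.2 Proof of Theorem 2.3

Put $v=v_1(\mu)\le1$. If $v=0$, then $P_\theta=Q$ on the support of $\mu$, and the claims are trivial. So let $v>0$. In Steps 1–3 we assume that the model is $B$-bounded, so that $P_\theta\le BQ$ and $|h_\theta|\le B$.

**Step 1: construction of $\nu$.** Let $t=Jm$, and let $g\in L^2(Q^t)$ be a unit vector. Lemma A.3 with $R=1/\tau$, together with $\Delta_M(\mu)\le\tau$, gives
$$(1-\tau)\,\mu(P_\theta^tg\ge1/\tau)\le\bar P_M(\mathcal E)\le2\tau.$$
So $\mu(P_\theta^tg\ge1/\tau)\le3\tau$ for every such $g$.

Let $\nu_1$ minimize $\|L^t_\nu\|$ over $\mathcal C=\{\nu:\nu\le\mu/(1-3\tau)\}$, and take $g$ as in (3). The prior $\mu(\,\cdot\mid P_\theta^tg<1/\tau)$ belongs to $\mathcal C$. Hence (3) gives $\|L^t_{\nu_1}\|\le1/\tau$, that is,
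$$\mathbb E_{\nu_1\otimes\nu_1}(1+\kappa)^{Jm}\le\tau^{-2}.$$
Let $\nu$ be $\nu_1$ conditioned on the set of $\theta$ with $\mathbb E_{\theta'\sim\nu_1}(1+\kappa)^{Jm}\le\tau^{-3}$. By Markov's inequality, this set has $\nu_1$-mass at least $1-\tau$. Therefore $\nu\le2\nu_1$, $\nu\le\mu/(1-4\tau)\le2\mu$, and $\mathrm{TV}(\nu,\mu)\le4\tau$.

For every $\theta$ in the support of $\nu$,
$$\mathbb E_{\theta'\sim\nu}(1+\kappa)^{Jm}\le2\tau^{-3},\qquad\mathbb E_{\theta'\sim\nu}\,\kappa^2\le2B^2v.\tag{5}$$
The second bound holds because $\kappa=P_{\theta'}h_\theta$ has mean zero under $\theta'\sim\mu$, and $|h_\theta|\le B$.

**Step 2: the linear part.** Write
$$L_\theta^m(z)=1+\sum_ih_\theta(z_i)+e_\theta(z).$$
Fix $|\varphi|\le1$ and let $\psi=\frac1m\sum_i\mathbb E_{Q^m}[\varphi\mid Z_i=\cdot\,]$, so that $|\psi|\le1$. Then
$$P_\theta^m\varphi-Q^m\varphi=m(P_\theta\psi-Q\psi)+\langle\varphi,e_\theta\rangle.$$
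Under $\nu\le2\mu$, the first term has second moment at most $2m^2v$.

**Step 3: the remainder.** If $m=1$, then $e_\theta=0$. Otherwise Taylor's formula gives
$$0\le\langle e_\theta,e_{\theta'}\rangle=(1+\kappa)^m-1-m\kappa\le\frac{m^2}2\,\kappa^2(1+\kappa_+)^{m-2}.$$
Put $A=v^{-1/J}\ge1$. If $(1+\kappa_+)^m\le A$, then $\kappa^2(1+\kappa_+)^{m-2}\le A\kappa^2$. If not, then $\kappa>0$ and
$$\kappa^2(1+\kappa)^{m-2}\le(1+\kappa)^m\le A^{1-J}(1+\kappa)^{Jm}.$$
By (4) and (5),
$$\mathbb E_\nu\langle\varphi,e_\theta\rangle^2\le m^2\big(AB^2v+A^{1-J}\tau^{-3}\big)=m^2(B^2+\tau^{-3})\,v^{1-1/J}.$$
Combining this with Step 2, and using $B^2\ge4$ and $\tau^{-3}\ge512$, we obtain
$$\mathbb E_\nu(P_\theta^m\varphi-Q^m\varphi)^2\le2(2+B^2+\tau^{-3})\,m^2v^{1-1/J}\le B^2\tau^{-3}m^2v^{1-1/J}.\tag{6}$$

**Step 4: flat models.** Put $P'_\theta=(mP_\theta+P_0)/(m+1)$ and $Q'=\mathbb E_\mu P'_\theta$. This model is $B$-bounded, because
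$$\frac{P_0}{m+1}\le P'_\theta\le\frac{(1+\gamma m)P_0}{m+1}.$$
It arises by passing each sample through a fixed channel, so neither $v_1$ nor $\Delta_M$ increases. Thus (6) holds for it.

The operator $S\psi=\frac{m+1}m\psi-\frac1mP_0\psi$ satisfies $P'_\theta(S\psi)=P_\theta\psi$ and $\|S\psi\|_\infty\le(1+2/m)\|\psi\|_\infty$. Apply $S$ in each of the $m$ arguments of $\varphi$. The resulting function $\varphi'$ satisfies $|\varphi'|\le e^2$ and
$$P_\theta^m\varphi-Q^m\varphi=(P'_\theta)^m\varphi'-(Q')^m\varphi'.$$
Since $e^4<55$, this proves (1).

**Step 5: the number of users.** If (2) fails, Lemma A.1 and (1) show that the risk is at least $\mathrm r(\nu)-\tau\ge\mathrm r(\mu)-5\tau$. ∎

## Appendix B. The Algorithm

### B.1 Proof of Proposition 3.1

Throughout this subsection, $\theta\sim\mu$ and $Z\sim P_\theta^t$.

**Lemma B.1.** If $\mathbb E\|h_\theta\|^2>0$, then
$$v_t(\mu)\ge\frac2\pi\,\frac{(\mathbb E\|\hat h\|)^2}{\mathbb E\|h_\theta\|^2}.$$

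*Proof.* Let $G$ be a standard Gaussian vector in the span of the $h_\theta$. Put $\varphi_G=\operatorname{sign}\langle G,\hat h\rangle$, with $\operatorname{sign}0=0$. When $\hat h\ne0$,
$$\mathbb E_G[\varphi_G\langle G,h_\theta\rangle]=\sqrt{2/\pi}\,\langle\hat h,h_\theta\rangle/\|\hat h\|.$$
Average over $(\theta,Z)$, using $\mathbb E[h_\theta\mid Z]=\hat h$ and $\mathbb E_\mu h_\theta=0$. This gives
$$\sqrt{2/\pi}\;\mathbb E\|\hat h\|=\mathbb E_G\,\mathrm{Cov}_\mu\big(P_\theta^t\varphi_G,\langle G,h_\theta\rangle\big)\le\sqrt{v_t(\mu)\,\mathbb E\|h_\theta\|^2}.\qquad∎$$

**Lemma B.2.** For every $u>0$, there is a distribution $\tilde P$ on $\mathcal Z^t$ with
$$\mathrm{TV}(\bar P_t,\tilde P)\le\mathbb E\|\hat h\|/u,\qquad Q^t\big(d\tilde P/dQ^t\big)^2\le e^{tu^2}.$$

*Proof.* The vectors $\hat h_i=\mathbb E[h_\theta\mid Z_1,\dots,Z_i]$ form a martingale with $\hat h_0=0$ and $\hat h_t=\hat h$. Under $\bar P_t$, the conditional $Q$-density of $Z_{i+1}$ is $1+\hat h_i$.

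Let $\tilde P$ follow $\bar P_t$ until the first $i$ with $\|\hat h_i\|>u$, and draw the remaining samples from $Q$. Doob's maximal inequality gives the first bound. Each conditional density of $\tilde P$ has second moment at most $1+u^2$ under $Q$, which gives the second. ∎

*Proof of Proposition 3.1.* We may assume that $\Delta=\Delta_t(\mu)>0$. Take $u=\Delta/(2\sqrt t)$. By Lemma B.2,
$$\Delta\le\frac{\mathbb E\|\hat h\|}u+\frac12\sqrt{e^{\Delta^2/4}-1}\le\frac{\mathbb E\|\hat h\|}u+\frac\Delta2.$$
Hence $\mathbb E\|\hat h\|\ge\Delta^2/(4\sqrt t)$.

Under (F), the model is $B$-flat. Writing $p_\theta\le B$ and $q$ for densities with respect to $P_0$, we get $\mathbb E\|h_\theta\|^2\le\int(\mathbb E_\mu p_\theta^2/q)\,dP_0\le B$. Lemma B.1 now gives $v_t\ge\Delta^4/(8\pi Bt)$, and $8\pi<26$. ∎

### B.2 Proof of Proposition 3.2

By hypothesis, step 3 of Algorithm 1 is always possible. If the middle alternative is never needed, we always choose $t=M$ in step 2.

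Put $\alpha=\tanh(\varepsilon/2)\ge\varepsilon/3$. Each user speaks at most once, with likelihood ratio at most $(1+\alpha)/(1-\alpha)=e^\varepsilon$. So the protocol is $\varepsilon$-ULDP.

Draw $\theta$ from the initial prior. By Pinsker's inequality, the mutual information between $\theta$ and a report, given any value of the earlier reports, is at least
$$\tfrac12\alpha^2\,\mathrm{Var}_\mu(P_\theta^t\varphi)\ge\varepsilon^2w/36.$$
The total information is at most $H$. So the expected numbers of users of the two types are at most $36H/(\varepsilon^2w_1)$ and $36H/(\varepsilon^2w_2)$.

Stop with an arbitrary output if either budget in the proposition would be exceeded. By Markov's inequality, this has probability at most $2\tau$. The Bayes risk is therefore at most $r+3\tau$, for every initial prior.

Protocols with these budgets can be mixed using public randomness, so their risk vectors form a convex subset of $[0,1]^\Theta$. By the minimax theorem, the closure of this set contains a vector whose coordinates are all at most $r+3\tau$. Hence some protocol has risk at most $r+4\tau$. ∎

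### B.3 Proofs of Theorem 3.3 and Corollary 3.4

Put
$$\tau=\frac\delta9,\qquad w_1=\big(250\,\tau^{-5}B^2nm^2\varepsilon^2\big)^{-J/(J-1)},\qquad w_2=\frac{\tau^4}{26BM}.$$
Let $\mu$ satisfy $\mathrm r(\mu)>r+5\tau$. There are two cases.

- If $\Delta_M(\mu)\le\tau$, apply (2) to the given protocol. It yields $v_1(\mu)\ge w_1$.
- If $\Delta_M(\mu)>\tau$, Proposition 3.1 yields $v_M(\mu)\ge w_2$.

Proposition 3.2, with target $r+5\tau$, now gives risk at most $r+9\tau=r+\delta$. The user counts are as stated, since $J/(J-1)\le2$. This proves the theorem.

The left inequality of the corollary is (2). For the right inequality, apply Proposition 3.2 with target $r-4\tau$, sample size $m$, $w_1=1/\max\{1,N_{r-4\tau}(m)\}$ and $w_2=\tau^4/(26Bm)$. A user with $m$ samples can also act as a single-sample user. ∎

### B.4 Proof of Proposition 3.5

In each example, $\varepsilon=1$ and the task is to identify $\theta$ with a small constant error probability. The lower bounds use Lemma A.1 with the uniform prior and its mean $Q$. That lemma forces $n_1D_1+n_2D_M\gtrsim1$.

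**Part 1.** Take the Bernoulli distributions with means $\eta$ and $2\eta$, where $m\eta\le1/4$. The probabilities that a user sees a one differ by at least $m\eta/2$. So $n\asymp(m\eta)^{-2}$ users suffice.

On the other hand, $D_t\le t^2\eta^2$. As $\eta\to0$ with $m$ fixed, $n_2D_M\to0$. Hence $n_1\gtrsim\eta^{-2}\asymp nm^2$.

**Part 2.** Let $d$ be a power of two, let $x$ be uniform on $\{\pm1\}^d$, and let $y=\pm1$ have mean $x_\theta/2$. Put $m=\lfloor(\log d)/J\rfloor$.

To learn one binary digit of $\theta$, a user considers the $d/2$ features whose index has that digit equal to one, and counts those that agree with all $m$ labels. Independently, an irrelevant feature agrees with probability $2^{-m}$ and the relevant one with probability $(3/4)^m$. Threshold the count at the mode of $\mathrm{Bin}(d/2-1,2^{-m})$. This mode has probability $\gtrsim(d2^{-m})^{-1/2}$, so the two values of the digit give probabilities differing by $\gtrsim(3/4)^m(d2^{-m})^{-1/2}$. Thus $n\asymp d(8/9)^m\log^2d$ users suffice, and $n\le d^{1-c/J}$ for large $d$.

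By (4), $D_t\le(5/4)^t/d$. Since $M\le\log d$, we have $n_2D_M\to0$. Hence $n_1\gtrsim d$.

**Part 3.** We dilute an example of Feldman and Ghazi. Let $\theta$ be an affine function on the prime field $\mathbb F_q$. A sample is blank with probability $1-\eta$, and otherwise is a uniform point of the graph of $\theta$. With probability at least $\eta^2/2$, two samples determine $\theta$. Learning $\theta$ digit by digit therefore takes $n\asymp\eta^{-4}\log^2q$ users.

The values of a random affine function are pairwise independent, so $D_1\le1/q$. Conditioning on which samples are blank gives $D_t\le(q^{-1/2}+t^2\eta^2)^2$. Take $q\asymp\eta^{-k}$ with $k$ fixed, and let $\eta\to0$. Then $n_2D_M\to0$, so $n_1\gtrsim q=n^{k/4-o(1)}$. Since $k$ is arbitrary, no polynomial bound holds. ∎

## Appendix C. Extension to Sparse Regression

### C.1 Proof of Theorem 3.6, Part 1

Each user replaces $y$ by a random sign with mean $y/2$. At the cost of a factor 4, we may therefore assume that $y=\pm1$ and $|f|\le1/2$. This model is 3-bounded. All our estimates will also be bounded by $1/2$.

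Let $\mathcal F$ be an $(nm)^{-2}$-net of the class of such functions $f$, contained in that class, with $\log|\mathcal F|\lesssim(p+\log K)\Lambda$. Moving $f$ to the net changes the law of all $nm$ samples by at most $1/(nm)$ in total variation. It therefore suffices to treat $f\in\mathcal F$.

**Lemma C.1.** Let $\rho\le1$ and $m\rho^2\ge C_0(\sqrt{p\log K}+\log K)$, for a large absolute constant $C_0$. Let $\mu$ be a prior on $\mathcal F$, with mean $\bar f$, supported in a ball of radius $2\rho$. If the set $\mathcal A=\{f:\|f-\bar f\|>\rho/3\}$ has mass at least $1/4$, then
$$v_m(\mu)\gtrsim\min\{1,\ m\rho^2/p\}.$$

*Proof.* Here $h_f=y(f-\bar f)/(1+y\bar f)$ and
$$\|h_f\|^2=\mathbb E_x\frac{(f-\bar f)^2}{1-\bar f^2}.$$
So $\mathbb E_\mu\|h_f\|^2\le6\rho^2$, and $\|h_f\|\ge\rho/3$ on $\mathcal A$.

The $h_f$ lie in $K$ spaces of dimension at most $p+1$. Hence the symmetric tensors $h_f^{\otimes j}$ span a space of dimension at most $K\binom{p+j}j$. For any prior $\nu$ on $\mathcal A$, let $\Sigma$ be the second-moment operator of these tensors. As in Welch (1974),
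$$\mathbb E_{\nu\otimes\nu}\,\kappa^{2j}=\operatorname{tr}\Sigma^2\ge\frac{(\operatorname{tr}\Sigma)^2}{\operatorname{rank}\Sigma}\ge\frac{(\rho/3)^{4j}}{K\binom{p+j}j}.$$
All moments $\mathbb E_{\nu\otimes\nu}\kappa^i=\|\mathbb E_\nu h_f^{\otimes i}\|^2$ are nonnegative. So for $t=\lfloor m/16\rfloor$ and $2j\le t$,
$$\|L^t_\nu\|^2\ge\binom t{2j}\,\mathbb E_{\nu\otimes\nu}\,\kappa^{2j}\ge\frac1K\left(\frac{t^2\rho^4}{324\,e\,j(p+j)}\right)^j.$$

Take $j=\lfloor c_0\min\{m^2\rho^4/p,\ m\rho^2\}\rfloor$. For a small absolute $c_0$, we have $2j\le t$, and the bracket is at least $e^2$. For $C_0$ large, we have $j\ge\max\{\log K,24\}$. Therefore $\|L^t_\nu\|\ge e^{j/2}$ for every prior $\nu$ on $\mathcal A$.

By (3), some unit vector $g$ satisfies $P_f^tg\ge e^{j/2}$ for all $f\in\mathcal A$. Lemma A.3, with $B=3$, then gives an event $\mathcal E$ with $Q^m(\mathcal E)\le e^{-j/2}$ and $\bar P_m(\mathcal E)\ge1/8$.

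Apply Lemma B.2 to $m$ samples, with $u^2=j/(4m)$. By Cauchy–Schwarz,
$$\frac18\le\frac{\mathbb E\|\hat h\|}u+e^{-j/4}e^{j/8}\le\frac{\mathbb E\|\hat h\|}u+\frac1{16}.$$
Thus $(\mathbb E\|\hat h\|)^2\gtrsim j/m$. Lemma B.1 gives $v_m(\mu)\gtrsim j/(m\rho^2)$, which is the claim. ∎

For a large absolute constant $C_1$, put
$$\rho_*^2=C_1\Big(\frac{p^2\Lambda^3}{nm\varepsilon^2}+\frac{\sqrt{p\log K}+\log K}m\Big).$$
Start from the estimate $0$. Run one stage, on fresh users, for each $\rho=\frac14,\frac18,\dots$ with $\rho\ge\rho_*$. There are $O(\Lambda)$ stages. Each improves the accuracy from $2\rho$ to $\rho$, as follows.

Let $\Theta$ be the part of $\mathcal F$ within $2\rho$ of the current estimate. The stage is trivial if $|\Theta|\le1$. Otherwise use the loss $\mathbf 1\{\|a-f\|>\rho/3\}$. By Lemma C.1, every prior satisfies $\mathrm r(\mu)\le1/4$ or $v_m(\mu)\gtrsim\min\{1,m\rho_*^2/p\}$. Proposition 3.2, with $\tau=1/48$, gives a protocol that fails with probability at most $1/3$.

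Repeat that protocol $O(\Lambda)$ times. Choose an output that is within $2\rho/3$ of more than half of the outputs. By Hoeffding's inequality, with probability at least $1-e^{-2\Lambda}$, such an output exists and is within $\rho$ of $f$.

The final error is at most $2\rho_*$, except with probability $O(1/(nm))$. The number of users is at most a constant times
$$\frac{(p+\log K)\Lambda^3}{\varepsilon^2}\,\max\Big\{1,\frac p{m\rho_*^2}\Big\}.$$
If the maximum is 1, the hypothesis on $n$ shows that there are enough users. Otherwise $p>\log K$, and the count is $O(p^2\Lambda^3/(m\rho_*^2\varepsilon^2))\le n$ by the choice of $C_1$. ∎

### C.2 Proof of Theorem 3.6, Part 2

Let $x=(z,w)$ be uniform on $[p]\times\{\pm1\}^K$, let $y=\pm1$, and put
$$V_j=\{(z,w)\mapsto\theta_zw_j:\ \theta\in\mathbb R^p\}.$$
We prove each term of the lower bound separately.

**The second term.** Put
$$\rho^2=\min\Big\{\frac14,\ \frac{\max\{\sqrt{p\log K},\ \log K\}}{2m}\Big\}.$$
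Let $f=\rho\,\xi_zw_j$, with $j\in[K]$ and $\xi\in\{\pm1\}^p$ uniform. Then $\kappa=\rho^2\,\mathbf 1\{j=j'\}\,\langle\xi,\xi'\rangle/p$. Given $j=j'$,
$$\mathbb E_{\xi'}e^{m\kappa}\le\exp\big(\min\{m^2\rho^4/(2p),\ m\rho^2\}\big)\le\sqrt K.$$
Applying (4) to the vectors $L_f^m-1$ gives $D_m\le(1+\sqrt K)/K\le2/\sqrt K$.

Functions with different indices $j$ are at distance $\sqrt2\rho$. So the loss $\mathbf 1\{\|a-f\|\ge\rho/\sqrt2\}$ has $\mathrm r\ge1/2$. Since $n\varepsilon^2\le\sqrt K/144$, Lemma A.1 shows that every protocol incurs this loss with probability at least $1/4$. Hence $\sup_f\mathbb E\|\hat f-f\|^2\ge\rho^2/8$.

**The first term.** We follow the Fisher information argument of Barnes et al. (2020). Take $f=\theta_zw_1$ with $\theta\in[-\frac12,\frac12]^p$. The score $S_i$ of user $i$ has mean zero and covariance at most $\frac{4m}{3p}I$.

The score of the transcript $U$ is $\sum_i\mathbb E[S_i\mid U]$. By Definition 2.1, the users' data remain independent given $U$, so these summands are uncorrelated. Conditioning on $U$ multiplies the density of one user's data by a factor in $[e^{-\varepsilon},e^\varepsilon]$. Therefore
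$$\|\mathbb E[S_i\mid U]\|_2^2\le(e^\varepsilon-1)^2\,\frac{4m}{3p}\le\frac{4m\varepsilon^2}p.$$
So the Fisher information $I(\theta)$ of the transcript has trace at most $4nm\varepsilon^2/p$.

Give the coordinates of $\theta$ independent priors with density $2\cos^2(\pi\,\cdot)$. The van Trees inequality (Gill and Levit, 1995) states that every estimator satisfies
$$\mathbb E\|\hat\theta-\theta\|_2^2\ge\frac{p^2}{\sup_\theta\operatorname{tr}I(\theta)+4\pi^2p}.$$
Projecting $\hat f$ onto $V_1$ gives an estimator with $\|\hat\theta-\theta\|_2^2\le p\,\|\hat f-f\|^2$. Hence
$$\sup_f\mathbb E\|\hat f-f\|^2\ge\Big(\frac{4nm\varepsilon^2}{p^2}+4\pi^2\Big)^{-1}.\qquad∎$$
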